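# WAVELETS THAT ADMIT A MINIMUM SCALE IN SPARSE SPIKE DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seismic deconvolution estimates a train of spikes from its convolution with a wavelet $\psi$. Dossal and Mallat showed that if $\hat\psi$ is $C^1$, an $l_1$ penalization finds the spikes once their distances exceed a scale that does not depend on their number. This paper determines which real wavelets of finite energy on the integers admit such a scale. Under worst-case noise of small amplitude, some algorithm recovers the support if and only if $\hat\psi$ agrees on some arc with a nonvanishing, absolutely convergent Fourier series. If these frequencies form a single arc of length $\beta$, the best scale is within $1$ of $4\pi/\beta$, however large $\hat\psi$ is elsewhere. For bounded $\hat\psi$ and noiseless data, the $l_1$ penalization itself recovers supports at some scale if and only if the autocorrelation of $\psi$ is summable. The $C^1$ hypothesis can thus be lowered to any Hölder exponent above $1/2$, but no algorithm can reach the exponent $1/2$ under bounded noise.

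## 1. Seismic traces and minimum scale

A seismic trace is usually modelled as

$$Y=\psi\star R+W. \tag{1}$$

The reflectivity $R$ has a spike at each boundary between two layers, $\psi$ is the wavelet, and $W$ is an error. Following Santosa and Symes [13], one estimates $R$ by

$$R_0\in\arg\min_{f\in l_1}\ \tfrac12\|Y-\psi\star f\|_2^2+\gamma\|f\|_1,\qquad\gamma>0. \tag{2}$$

Here all sequences are indexed by $\mathbb Z$. The wavelet and the noise are real and belong to $l_2$, with $\|\psi\|_2=1$. A *reflectivity* is a real, finitely supported sequence. It is *$\Delta$-separated*, for an integer $\Delta\ge1$, if distinct points of its support are at least $\Delta$ apart. No bound is placed on the number of spikes or on their extent, and the negative results below use this freedom.

Building on Fuchs [9] and Tropp [14], Dossal and Mallat [6] proved that every wavelet with $\hat\psi\in C^1$ has a minimum scale. Above this scale, (2) finds the support of $R$ for a suitable $\gamma$, provided that the spikes exceed a multiple of $\|W\|_\infty$. Separation theorems off the grid were later obtained by Candès and Fernandez-Granda [4] for low-pass data, by Bendory, Dekel and Feuer [1] for decaying pulses, and by Bernstein et al. [2] for dictionaries with summable correlation decay. The hypotheses on the wavelet in these works are sufficient conditions.

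In the other direction, Duval and Peyré [7] showed that supports become unstable when the spikes are fixed and the grid is refined. Bownik and Speegle [3] and Londner and Olevskii [12] constructed frequency sets on which long arithmetic progressions fail to give Riesz sequences. Their sets yield particular wavelets, with infinitely many spectral gaps, for which deconvolution is unstable at every scale.

We give necessary and sufficient conditions. Let $A$ be the algebra of absolutely convergent Fourier series on $\mathbb T=\mathbb R/2\pi\mathbb Z$. A function is *locally in $A$* at $\omega$ if it agrees almost everywhere near $\omega$ with an element of $A$. A finite minimum scale exists:

- for noiseless $l_1$ minimization, exactly when the support of $\hat\psi$ has an interior point (Theorem 1);
- for noiseless support recovery by (2), with $\hat\psi$ bounded, exactly when $|\hat\psi|^2\in A$ (Theorem 2);
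- for support recovery by any algorithm when $\|W\|_\infty$ is small, exactly when $\hat\psi$ is locally in $A$ and nonzero near some frequency (Theorem 3);
- for stability in $l_2$, with $\hat\psi$ bounded, exactly when $|\hat\psi|$ is bounded below on some arc (Theorem 4).

Theorem 3 is the main result, and it also bounds the optimal scale.

We use without comment Wiener's theorems [15, Ch. VI]. A function that is locally in $A$ everywhere belongs to $A$. If $b\in A$ and $b(\omega)\ne0$, then $1/b$ is locally in $A$ at $\omega$. Our convention is $\hat f(\omega)=\sum_kf(k)e^{-ik\omega}$.

## 2. Recovery from noiseless data

We begin with the constrained problem

$$\min\{\|f\|_1:\ f\in l_1,\ \psi\star f=\psi\star R\}. \tag{3}$$

Put $g_k=\psi(\cdot-k)$ and $a(k)=\langle g_0,g_k\rangle$, so that $\hat a=|\hat\psi|^2$. For finite $S$, the Gram matrix $G_S=(a(i-k))_{i,k\in S}$ is invertible, because a nonzero trigonometric polynomial has finitely many zeros. Write $\sum_{k\in S}c_{jk}g_k$ for the orthogonal projection of $g_j$ on the span of $(g_k)_{k\in S}$.

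The first lemma is the Weak Exact Recovery Coefficient bound of [6], under the hypothesis that it actually needs.

**Lemma 1.** *If $a\in l_1$, there are $\Delta$ and $\Lambda<1$ such that every finite $\Delta$-separated $S$ satisfies $\|G_S^{-1}\|_{\infty\to\infty}\le2$ and $\sum_{k\in S}|c_{jk}|\le\Lambda$ for all $j\notin S$.*

*Proof.* Distinct translates of $\psi$ are not proportional and $a(k)\to0$, so $\rho=\max_{k\ne0}|a(k)|<1$. Choose $\Delta$ so that $\tau=\sum_{|k|\ge\Delta/2}|a(k)|<(1-\rho)/2$. A Neumann series bounds $G_S^{-1}$ by $1/(1-\tau)$ on $l_1$ and on $l_\infty$. At most one point of $S$ is at distance less than $\Delta/2$ from $j$. Hence $\Lambda=(\rho+\tau)/(1-\tau)$ works. ∎

**Theorem 1.** *There is a $\Delta$ such that every $\Delta$-separated reflectivity is the unique solution of (3) if and only if the closed essential support $E$ of $\hat\psi$ has an interior point.*

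*Proof.* For $f\in l_1$, continuity of $\hat f$ shows that $\psi\star f=0$ exactly when $\hat f=0$ on $E$.

If $E$ has an interior point, replace $\psi$ by a wavelet whose transform is smooth and supported in $E$. This can only enlarge the feasible set, and Lemma 1 now applies. Let $S$ be the support of $R$, and take $y$ in the span of $(g_k)_{k\in S}$ with $\langle y,g_k\rangle=\operatorname{sign}R(k)$ on $S$. Then $|\langle y,g_j\rangle|\le\Lambda$ off $S$, so every feasible $f$ satisfies

$$\|R\|_1=\langle y,\psi\star f\rangle\le\|f\|_1-(1-\Lambda)\sum_{j\notin S}|f(j)|.$$

A minimizer is therefore supported in $S$, and equals $R$.

If $E$ is nowhere dense, the complement of $E+(2\pi/\Delta)\mathbb Z$ supports a nonzero, smooth, real, even, $2\pi/\Delta$-periodic function $\hat f$. Then $f$ is real, summable and carried by $\Delta\mathbb Z$, and $\psi\star f=0$. If $R$ is a long truncation of $f$, then $R-f$ is feasible and has a smaller norm than $R$. ∎

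## 3. Support recovery by $l_1$ penalization

The penalized problem depends on more than the support of $\hat\psi$. Part (a) below is the argument of Fuchs and Tropp, as used in [6]. Part (b) is its converse, and needs only positive spikes.

**Theorem 2.**

*(a) Suppose that $a\in l_1$, and take $\Delta,\Lambda$ from Lemma 1. Let $R$ be $\Delta$-separated with support $S$, and put $\nu=\sup_k|\langle W,g_k\rangle|$. If $\gamma>2\nu/(1-\Lambda)$, then (2) has a unique solution, which is supported in $S$ and satisfies $\|R_0-R\|_\infty\le3\gamma$.*

*(b) Suppose that $\hat\psi$ is bounded and $a\notin l_1$. For every $\Delta$ there is a finite nonempty $S\subset\Delta\mathbb Z$ with the following property. If $R\ge0$ has support $S$ and $W=0$, then no solution of (2) has support $S$, for any $\gamma>0$.*

For finite $S$, set

$$c^S=G_S^{-1}\mathbf 1,\qquad\eta_S(j)=\sum_{k\in S}c^S(k)\,a(j-k),$$

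with $\eta_\emptyset=0$. Thus $\eta_S=1$ on $S$. Call $S$ *good* if $|\eta_S|\le1$ on $\mathbb Z$. This is a two-sided form of Frostman's maximum principle, and the next proof uses the classical construction of balayage as a projection on a cone.

**Lemma 2.** *If $\hat\psi$ is bounded and every finite subset of $\Delta\mathbb Z$ is good, then $a\in l_1$.*

*Proof.* Fix a positive multiple $m$ of $\Delta$, an integer $j$, and $s=\pm1$. For finite $T\subset m\mathbb Z\setminus\{j\}$, minimize $\|\sum_{k\in T}w(k)g_k-sg_j\|_2$ over $w\ge0$. The minimizer satisfies

$$(a\star w)(k)-s\,a(k-j)\ge0 \tag{4}$$

on $T$, with equality on the support $S$ of $w$. Consequently $\sum_kw(k)=s\,\eta_S(j)\le1$.

Let $T$ increase and take a weak* limit in $l_1$. Since $a$ tends to zero, we obtain $w\ge0$ on $m\mathbb Z\setminus\{j\}$, of mass at most $1$, satisfying (4) on that whole set.

Let $F_j$ and $H_{j,s}$ be the Fourier transforms of $n\mapsto a(mn-j)$ and $n\mapsto w(mn)$. Both are bounded. By (4), the bounded function $F_0H_{j,s}-sF_j$ has nonnegative Fourier coefficients, with at most one exception. Its Fejér means at zero are bounded, so these coefficients are summable:

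$$F_0H_{j,s}-sF_j\in A. \tag{5}$$

Taking $j=0$ gives $F_0(1-H_{0,1})\in A$ and $F_0(1+H_{0,-1})\in A$. The coefficients of $H_{0,1}$ are nonnegative, have sum at most $1$, and vanish at index zero. Hence $H_{0,1}(\theta)\ne1$ when $\theta\notin2\pi\mathbb Q$. Also $1+H_{0,-1}(0)\ge1$. It follows that $F_0$ is locally in $A$ at $0$ and at every $\theta\notin2\pi\mathbb Q$. By (5), so is every $F_j$.

Finally,

$$\hat a(\omega)=\sum_{j=0}^{m-1}e^{ij\omega}F_j(m\omega).$$

If $\omega\notin2\pi\mathbb Q$, take $m=\Delta$. Otherwise choose $m$ with $m\omega\in2\pi\mathbb Z$. In both cases $\hat a$ is locally in $A$ at $\omega$, so $\hat a\in A$. ∎

*Proof of Theorem 2.* (a) Let $x$ minimize (2) among sequences supported in $S$, and put $r=Y-\psi\star x$. Then $|\langle r,g_k\rangle|\le\gamma$ on $S$. For $j\notin S$, the vector $g_j-\sum_kc_{jk}g_k$ is orthogonal to $r-W$, so

$$|\langle r,g_j\rangle|\le\Lambda\gamma+2\nu<\gamma.$$

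Thus $x$ solves (2). All solutions have the same residual, so they are supported in $S$ and equal $x$. The identity $G_S(x-R)=(\langle W-r,g_k\rangle)_{k\in S}$ gives $\|x-R\|_\infty\le2(\nu+\gamma)\le3\gamma$.

(b) By Lemma 2 there is a finite $S\subset\Delta\mathbb Z$ that is not good, but whose proper subsets are good. For $i\in T\subset S$, block inversion gives

$$c^T(i)=\bigl(1-\eta_{T\setminus\{i\}}(i)\bigr)/d^2\ge0,$$

where $d$ is the distance from $g_i$ to the span of the other $g_k$, $k\in T$.

Define a nonnegative path $x(\gamma)$ starting at $x(0)=R$. While its support is $T$, let $x'=-c^T$, and drop each coordinate for good when it reaches zero. The correlation $\langle\psi\star(R-x),g_i\rangle$ starts at zero and has derivative $\eta_T(i)$. This derivative equals $1$ on $T$ and lies in $[-1,1]$ on $S\setminus T$. Hence $x(\gamma)$ is the unique minimizer of (2) among sequences supported in $S$.

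A solution of (2) with support $S$ would therefore be $x(\gamma)=R-\gamma c^S$. Its correlations are $\gamma\eta_S$, which exceed $\gamma$ in modulus somewhere. This contradicts optimality. ∎

In particular, an ideal band-pass wavelet has no minimum scale for (2).

Boundedness cannot be dropped from (b). If $|\hat\psi(\omega)|^2$ is proportional to $|\sin(\omega/2)|^{-1/2}$, then $a$ is proportional to the Green function of a transient random walk. It is not summable, but $\eta_S$ is the probability of hitting $S$, so every $S$ is good.

## 4. Minimum scale bound for arbitrary algorithms

We now allow any estimator. Let $\Delta^*(\psi)$ be the least $\Delta$ for which there is an $\varepsilon>0$ such that

$$\|\psi\star(R-R')\|_\infty>2\varepsilon \tag{6}$$

whenever $R,R'$ are $\Delta$-separated reflectivities with different supports and with all nonzero coefficients at least $1$ in modulus. Put $\Delta^*=\infty$ if there is no such $\Delta$. Condition (6) says precisely that $Y$ determines the support of every such reflectivity when $\|W\|_\infty\le\varepsilon$.

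The *regular band* $\Omega$ is the set of frequencies near which $\hat\psi$ agrees almost everywhere with an element of $A$ that does not vanish there. It is open and symmetric. Let $\beta\le2\pi$ be the length of its longest arc, and $|\overline\Omega|$ the measure of its closure.

**Theorem 3.** *Let $\psi\in l_2$ be any wavelet.*

*(a) If $\Omega\ne\emptyset$, then*

$$\frac{4\pi}{|\overline\Omega|}-1\ \le\ \Delta^*(\psi)\ \le\ \frac{4\pi}{\beta}+1. \tag{7}$$

*At some finite scale, possibly larger than $\Delta^*$, and for small enough $\varepsilon$, the support is recovered by (2) after a fixed filtering of the data.*

*(b) If $\Omega=\emptyset$, then $\Delta^*(\psi)=\infty$. For every $\Delta$ and $\varepsilon>0$, (6) fails for two $\Delta$-separated reflectivities with different supports whose nonzero coefficients all lie in $[1,3]$.*

For an ideal low-pass filter, $4\pi/\beta$ is the familiar density threshold; see Donoho [5]. What (7) adds is that frequencies outside $\overline\Omega$ do not count as bandwidth, even where $\hat\psi$ is large.

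An example shows the mechanism. Take $\psi=\delta_0+\sum_{n\ge1}\delta_{2^n}/n$, ignoring normalization, and

$$f=t\sum_{n=N}^{N'}\delta_{-2^n},\qquad t=\Bigl(\sum_{n=N}^{N'}1/n\Bigr)^{-1}.$$

Then $\|\psi\star f-\delta_0\|_\infty\le2t$, which is as small as we like. Remote, widely separated spikes can thus imitate an event at the origin. The next lemma extends this to every wavelet outside its regular band.

**Lemma 3.** *For each $\Delta$ there is a dense open set $O\subset\mathbb T$ with the following property. Let $f\in l_1$ be real, with $\hat f=0$ outside $O\setminus\overline\Omega$. For all $\varepsilon>0$ and $M$, there is a $\Delta$-separated reflectivity $f_1$ that vanishes on $[-M,M]$ and satisfies $\|\psi\star(f-f_1)\|_\infty\le\varepsilon$.*

*Proof.* **Remote traces.** Let $c_0$ be the space of real sequences tending to zero. Let $X$ consist of those $y\in c_0$ that, for every $M$, are uniform limits of traces of $\Delta$-separated reflectivities vanishing on $[-M,M]$. The set $X$ is closed. It is also a linear subspace: to approximate a sum, place the second reflectivity far beyond the first. This lets successive blocks use different residue classes, a device that goes back to Landau [11].

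By the Hahn–Banach theorem, it suffices to prove that $\langle h,\psi\star f\rangle=0$ for every $h$ in the annihilator $X^\perp\subset l_1$.

For $0\le r<\Delta$, define the subspace

$$N_r=\{h\in l_1:\ \langle h,g_k\rangle=0\text{ for all but finitely many }k\equiv r\bmod\Delta\}.$$

If $y\in c_0$ is annihilated by $N_r$, then for every $M$ it lies in the closed span of $\{g_k:k\equiv r,\ |k|>M\}$. Hence $y\in X$. The bipolar theorem gives

$$X^\perp\subset\overline{N_r}^{\,w*}\qquad\text{for every }r. \tag{8}$$

**Relations between aliased frequencies.** Put $p=\overline{\hat\psi}$ and $\omega_l=\omega+2\pi l/\Delta$. Consider the $A$-module

$$\mathcal M=\Bigl\{b\in A^\Delta:\ \sum_{l=0}^{\Delta-1}b_l(\omega)\,p(\omega_l)\in A\Bigr\}.$$

For $h\in l_1$, let

$$v_r(h)=\bigl(e^{2\pi irl/\Delta}\,\hat h(\omega_l)\bigr)_{0\le l<\Delta}\in A^\Delta.$$

The sequence $k\mapsto\langle h,g_k\rangle$ has transform $\hat hp$. Its restriction to the class $r$ has transform $\Delta^{-1}\sum_le^{2\pi irl/\Delta}\hat h(\omega_l)p(\omega_l)$. For $h\in N_r$ this is a trigonometric polynomial, so $v_r(h)\in\mathcal M$.

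**Passage to the limit.** The module $\mathcal M$ need not be closed, but we can pass to the limit wherever its rank is locally constant. Let $V(\omega)=\{b(\omega):b\in\mathcal M\}\subset\mathbb C^\Delta$, and let $O$ be the set of points near which $\dim V$ is constant. The dimension is lower semicontinuous, so it is constant near any point where it attains its maximum over an open arc. Thus $O$ is open and dense.

Fix $\omega^*\in O$. Choose elements of $\mathcal M$ whose values form a basis of $V(\omega)$ throughout an open arc $I$ around $\omega^*$, and make them the columns of a matrix $B$. On $I$, the orthogonal projector on $V$ is $\Pi=B(B^*B)^{-1}B^*$, with $\Pi=0$ if $V=\{0\}$. Let $\xi$ be smooth, compactly supported in $I$, and equal to $1$ near $\omega^*$. The entries of $\xi(B^*B)^{-1}B^*$ belong to $A$. Therefore $\xi\Pi v\in\mathcal M$ for every $v\in A^\Delta$.

For $h\in N_r$ we have

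$$\xi\,v_r(h)-\xi\,\Pi\,v_r(h)=0. \tag{9}$$

Each Fourier coefficient of the left side is the pairing of $h$ with a fixed summable sequence, and is therefore weak* continuous in $h$. By (8), identity (9) holds for every $h\in X^\perp$ and every $r$. So $\xi v_r(h)\in\mathcal M$. Averaging over $r$ gives $(\xi\hat h,0,\dots,0)\in\mathcal M$, that is, $\xi\hat hp\in A$.

**Conclusion.** For $h\in X^\perp$, the function $\hat hp$ is thus locally in $A$ on $O$. Suppose that its continuous representative is nonzero on an arc in $O\setminus\overline\Omega$. On a subarc $\hat h$ is also nonzero, and there $p=(\hat hp)/\hat h$ is locally in $A$ and nonzero. This subarc lies in $\Omega$, a contradiction.

Hence $\hat hp=0$ almost everywhere on $O\setminus\overline\Omega$, and

$$\langle h,\psi\star f\rangle=\frac1{2\pi}\int_{\mathbb T}\hat h\,p\,\overline{\hat f}=0.\qquad∎$$

The upper bound uses a standard consequence of Ingham's inequality [10]. This inequality states that for an interval $J$ of length greater than $2\pi/\Delta$, there is $c>0$ such that $\int_J|\sum_kx_ke^{ik\omega}|^2d\omega\ge c\sum_k|x_k|^2$ for all finite sums with $\Delta$-separated frequencies.

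**Lemma 4.** *Let $I$ be an open arc with $|I|>4\pi/\Delta$. There are a constant $C$ and a complex filter $\chi$, with $\hat\chi$ smooth and compactly supported in $I$, such that $\|f\|_q\le C\|\chi\star f\|_q$ for $q=2,\infty$ and every difference $f$ of two $\Delta$-separated reflectivities.*

*Proof.* Choose $0<t<2\pi/\Delta$ with $4\pi/\Delta+7t<|I|$, and let $S,S'$ be the two supports. Apply Ingham's inequality, in dual form, to $\{0\}\cup\{k\in S:|k|\ge\Delta\}$. It gives a sequence $u$ that equals $\delta_0$ on this set, is bounded independently of $S$, and has spectrum in a fixed interval of length $2\pi/\Delta+t$. Define $u'$ in the same way from $S'$, and put

$$e(k)=u(k)\,u'(k)\left(\frac{\sin(tk/4)}{tk/4}\right)^2\prod_n\frac{e^{itk}-e^{itn}}{1-e^{itn}}.$$

The product runs over the at most four points of $S\cup S'$ with $0<|n|<\Delta$.

Then $e(0)=1$, $e$ vanishes on the rest of $S\cup S'$, and $|e(k)|\le C/(1+k^2)$. Its spectrum lies in an interval of length $4\pi/\Delta+7t$. A modulation moves this interval into a fixed closed subarc of $I$, on which we take $\hat\chi=1$. Thus

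$$|f(0)|=|\langle f,e\rangle|=|\langle\chi\star f,e\rangle|\le C\sum_k\frac{|\chi\star f(k)|}{1+k^2}.$$

The same bound holds for every translate of $f$, and Young's inequality completes the proof. ∎

For the lower bound we use Fekete's theorem [8]. If a compact set $K\subset\mathbb C$ is symmetric about the real axis and has capacity less than $1$, then some nonzero polynomial $Q$ with integer coefficients satisfies $|Q|<1$ on $K$. Every proper closed subset of the unit circle has capacity less than $1$.

*Proof of Theorem 3.* **Upper bound.** If $\Delta>4\pi/\beta$, apply Lemma 4 to a longest arc of $\Omega$. Since $\hat\chi/\hat\psi\in A$,

$$\|R-R'\|_\infty\le C'\|\psi\star(R-R')\|_\infty.$$

The left side is at least $1$ for the pairs considered in (6). This proves the upper bound in (7).

Next choose a real filter $h$, with $\hat h$ smooth and compactly supported in $\Omega$, such that $\varphi=h\star\psi$ has norm $1$. Then $\varphi\in l_1$. Apply Theorem 2(a) to $h\star Y=\varphi\star R+h\star W$, for which $\nu\le\|\varphi\|_1\|h\|_1\varepsilon$. For small $\varepsilon$, the choice $\gamma=1/4$ recovers the support.

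**Lower bound.** Put $m=\lceil\Delta/2\rceil$ and suppose that $m|\overline\Omega|<2\pi$. We show that (6) fails for every $\varepsilon$. With $O$ from Lemma 3, consider the open set

$$\{\omega:\ \pm\omega+2\pi l/m\in O\setminus\overline\Omega\ \text{ for both signs and all }l\}.$$

It is nonempty, because $\overline\Omega+(2\pi/m)\mathbb Z$ is a proper closed symmetric set and $O$ is open and dense. It therefore supports a smooth, even, $2\pi/m$-periodic function $\hat\chi$ with $0\le\hat\chi\le1$, equal to $1$ on some arc.

The set $\{e^{-im\omega}:\hat\chi(\omega)\ne1\}$ lies in a proper closed symmetric subset $K$ of the circle. Take $Q$ from Fekete's theorem, and put $\hat f_0(\omega)=Q(e^{-im\omega})^n$. The sequence $f_0$ is nonzero, integer valued and finitely supported in $m\mathbb Z$. For large $n$,

$$\|\psi\star(f_0-\chi\star f_0)\|_\infty\le\frac1{2\pi}\int_{\mathbb T}|\hat\psi|\,(1-\hat\chi)\,|\hat f_0|\le\max_K|Q|^n\le\varepsilon.$$

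Lemma 3 applies to $\chi\star f_0$. It gives a $\Delta$-separated $f_1$, whose support $S_1$ is at distance at least $\Delta$ from that of $f_0$, such that

$$\|\psi\star(f_0-f_1)\|_\infty\le2\varepsilon. \tag{10}$$

Split $f_0=f_e+f_o$ between the even and the odd multiples of $m$. With $T=1+\|f_1\|_\infty$, set

$$R=f_e+T\mathbf 1_{S_1},\qquad R'=-f_o+T\mathbf 1_{S_1}+f_1.$$

Both are $\Delta$-separated, and their nonzero coefficients are at least $1$ in modulus. Their supports differ because $f_0\ne0$. Since $R-R'=f_0-f_1$, inequality (10) shows that (6) fails.

So (6) requires $m|\overline\Omega|\ge2\pi$. As $\Delta\ge2m-1$, this proves the lower bound in (7), and gives $\Delta^*=\infty$ when $\Omega=\emptyset$.

**Positive coefficients.** If $\Omega=\emptyset$, run the construction with $2\Delta$ in place of $\Delta$. Then $f=f_0-f_1$ is $\Delta$-separated and $\|f\|_\infty\ge1$. Divide $f$ by a coefficient $f(k_0)$ of largest modulus, which preserves (10). Let $R'$ equal $2$ on the support of $f$ with $k_0$ removed, and zero elsewhere. The pair $R=R'+f$ and $R'$ proves (b). ∎

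## 5. Noise of finite energy

When the noise is measured by its energy, only the modulus of $\hat\psi$ matters. Applied to an indicator function, the next theorem is a converse to Ingham's inequality.

**Theorem 4.** *Suppose that $\hat\psi$ is bounded. There are $\Delta$ and $c>0$ such that*

$$\|\psi\star(R-R')\|_2\ge c\|R-R'\|_2$$

*for all $\Delta$-separated reflectivities if and only if $|\hat\psi|$ has a positive essential infimum on some arc. Otherwise the inequality fails already with $R'=0$.*

*Proof.* Sufficiency follows from Lemma 4 with $q=2$. Suppose that there is no such arc, and fix $\Delta\ge2$ and $\varepsilon>0$. The periodic set $U=\{|\hat\psi|<\varepsilon\}\subset\mathbb R$ meets every interval in positive measure. Choose an open interval $I_0$ around $2\pi/\Delta$ such that $\operatorname{dist}(k\alpha,2\pi\mathbb Z)>\pi/\Delta$ for $\alpha\in I_0$ and $0<k<\Delta$.

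We first show, by an argument of Steinhaus type, that

$$P_n=\{(x,\alpha)\in\mathbb R\times I_0:\ x+l\alpha\in U\text{ for }0\le l<n\}$$

has positive measure for every $n$. This is clear for $n=1$. Given the claim for $n$, choose $(x_0,\alpha_0)\in P_n$ such that all the $x_0+l\alpha_0$, $0\le l<n$, are density points of $U$. Put $y_0=x_0+n\alpha_0$.

Uniformly for $|y-y_0|<r$, the set of $\alpha$ with $|\alpha-\alpha_0|<r$ and $y-(n-l)\alpha\notin U$ for some $0\le l<n$ has measure $o(r)$. For small $r$, each such $y$ therefore has $(y-n\alpha,\alpha)\in P_n$ for a set of $\alpha$ of positive measure. A set of these $y$ of positive measure lies in $U$, so Fubini's theorem gives the claim for $n+1$.

Let $\Phi$ be the indicator of an arc of length $\pi/\Delta$. Choose a Fourier partial sum $\Phi_L$, of degree $L$, with $\|\Phi-\Phi_L\|_2\le\varepsilon\|\Phi\|_2$. By the claim, there are $x$ and $\alpha\in I_0\setminus2\pi\mathbb Q$ such that all the $x+l\alpha$, $|l|\le L$, are density points of $U$. Define

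$$f_N(k)=\Phi(k\alpha)\,e^{ikx}\,\mathbf 1_{[1,N]}(k),$$

and define $f_N'$ likewise from $\Phi_L$. The support of $f_N$ is $\Delta$-separated.

By equidistribution, $\|f_N\|_2^2\sim N/(2\Delta)$, $\|f_N'\|_2\le(1+o(1))\|f_N\|_2$, and $\|f_N-f_N'\|_2\le(\varepsilon+o(1))\|f_N\|_2$. By the Fejér–Lebesgue theorem at the points $x+l\alpha$, the energy of $\hat f_N'$ outside $U$ is $o(N)$. Hence

$$\|\psi\star f_N\|_2\le\bigl(\varepsilon+\varepsilon\|\hat\psi\|_\infty+o(1)\bigr)\|f_N\|_2.$$

Since $\psi$ is real, the real or the imaginary part of $f_N$ is a nonzero reflectivity satisfying the same bound. ∎

## 6. Regularity threshold

If $\hat\psi$ is Hölder continuous with exponent greater than $1/2$, then $\psi\in l_1$ by Bernstein's theorem [15, Ch. VI]. Theorem 2(a) applies with $\nu\le\|\psi\|_1\|W\|_\infty$, so (2) recovers supports under bounded noise as in [6]. At the exponent $1/2$ this breaks down for every algorithm, even when the convolution is invertible on $l_2$.

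**Corollary.** *For each $\beta\in[0,2\pi)$ there is a wavelet with $\hat\psi\in C^{1/2}$, strictly positive at every frequency, such that $|\Delta^*(\psi)-4\pi/\beta|\le1$ if $\beta>0$, and $\Delta^*(\psi)=\infty$ if $\beta=0$. There are also band-pass wavelets with $\hat\psi\in C^{1/2}$ and $\Delta^*(\psi)=\infty$.*

*Proof.* Some $C^{1/2}$ function is not in $A$ [15, Ch. VI], and hence is not locally in $A$ at some point. Take its real or imaginary part, translate it, cut it off and symmetrize it. For any open interval $I\subset(0,\pi)$, this gives a real even $C^{1/2}$ function that is not locally in $A$ somewhere in $I$.

For each such $I$ with rational endpoints, fix a smooth $\xi_I$ that is nonzero exactly on $I$. In the Banach space of real even $C^{1/2}$ functions, the sets $\{v:\|\xi_Iv\|_A\le n\}$ are closed and lie in a proper subspace. They are therefore nowhere dense. Baire's theorem gives a $v$ outside all of them, and this $v$ is nowhere locally in $A$. Scale it so that $|v|\le1/2$.

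Let $0\le\xi\le1$ be smooth and even, with zero set $[-\beta/2,\beta/2]$. For $\hat\psi$ proportional to $1+\xi v$, the regular band is $(-\beta/2,\beta/2)$. For $\hat\psi$ proportional to $v$ times a smooth even band-pass window, it is empty. Theorem 3 concludes. ∎

The bound (7) also applies to the filters computed in [6], $\hat\psi(\omega)=\cos^2(\omega/s)$ on $|\omega|\le s\pi/2$, and gives $|\Delta^*-4/s|\le1$. For $s=1/2$, the optimal scale over all algorithms lies between $7$ and $9$, while [6] finds $11$ or $12$ for the $l_1$ penalization.
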